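\documentclass[12pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pt}{\tilde{\mathbb P}}
\newcommand{\Ph}{\hat{\mathbb P}}
\newcommand{\tb}{\tilde b}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\mathbf s}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\Rm}{\mathsf R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
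\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Scal}{Scal}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{\bf Return times, entropy and entropy production for diffusions on compact manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an Ornstein--Weiss theorem for a stationary diffusion with generator $\frac12\Delta+b$, $b$ smooth, on a closed Riemannian manifold of dimension $d$. The time needed by the path to reproduce its initial segment of duration $T$, within Riemannian distance $\e$ at all times, grows exponentially in $T$. As $\e\to0$ the rate is
\[
\frac{\kappa_d}{\e^2}-\frac14 I(\mu)-c_d\int\Scal\,d\mu+o(1),
\]
where $I(\mu)$ is the Fisher information of the invariant measure and the (non-explicit) constants $\kappa_d,c_d$ depend only on $d$. Waiting for the reversed segment adds the entropy production rate to this expansion. Waiting in a second diffusion with the same noise adds the relative entropy rate. If time is discretized, and $\e$ tends to zero before the time step, the finite part of the rate is $-\frac14$ times Perelman's $\mathcal F$-functional.
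\end{abstract}

\section{Introduction}

A finite-valued ergodic process reveals its entropy through recurrence: its first $n$ symbols reappear after a time of order $e^{nh}$, where $h$ is the entropy \cite{WZ,OW}. Under mixing assumptions, waiting for the same symbols in a second process gives the cross entropy \cite{Ko}. Waiting for them in reversed order gives the entropy production from one trajectory \cite{CR,CDJR}.

Chazottes, Giardin\`a and Redig \cite{CGR} asked what survives in continuous time. For finite-state Markov chains they found that the return-time exponent of the discretized process has no satisfactory normalization as the time step vanishes. They concluded that return times have no link with entropy in this setting, and showed that ratios of waiting times still give the relative entropy. Here we show that for nondegenerate diffusions on compact manifolds the link with entropy can be restored, with no discretization of time. The exponent diverges, but the divergence is universal, and what remains is an intrinsic quantity.

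A diffusion never repeats itself exactly, so one needs a tolerance $\e$, as in approximate string matching \cite{DK}. Let $X$ be stationary with generator $\frac12\Delta+b$ and invariant measure $\mu$. Let $R_T$ be the first time after $T$ at which $X$ starts to follow $(X_s)_{0\le s\le T}$ within Riemannian distance $\e$, and define $\hat R_T$ in the same way with the reversed segment. We prove that, almost surely,
\begin{align}
\lim_{T\to\infty}\frac1T\log R_T&=\frac{\kappa_d}{\e^2}-\frac14I(\mu)-c_d\int\Scal\,d\mu+o(1),\label{i1}\\
\lim_{T\to\infty}\frac1T\log\frac{\hat R_T}{R_T}&=e_p+o(1),\label{i2}
\end{align}
as $\e\to0$. Here $I(\mu)$ is the Fisher information and $e_p$ the mean entropy production per unit time. To this order, forward returns see the drift only through $\mu$.

The second formula has a history in physics. Following \cite{GW,Ga}, Andrieux et al.\ \cite[Eq.~(30)]{AG} expressed the entropy production of a Langevin process as a difference of two decay rates of tube probabilities, with the time step sent to zero before $\e$. They derived this by discretizing a path integral and tested it in experiments. Our results prove the corresponding statement for diffusions on compact manifolds, including multiplicative noise, and for both orders of the limits.

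The difficulty is that we need the term of order one in an exponent of order $\e^{-2}$. Tubes do not form partitions, so martingale convergence is not available. The Girsanov density is in general not continuous in the uniform norm, and differentiation of measures along balls can fail in infinite dimensions \cite{Pr}. The Onsager--Machlup formula \cite{TW,FK} gives the term of order one for tubes around smooth curves; the extension to sample paths is raised in \cite{KA}. For tubes around a Brownian path in $\R^d$, Dereich and Lifshits \cite{DL} found the leading term $\kappa_d/\e^2$. We obtain the next term by writing the exponent as the minimum of a convex action over stationary random flows of densities. We then prove that the minimizer of the flat problem is stable, and perturb around it.

Section \ref{disc} fixes the notation and computes the entropy of the discretized process, where Perelman's functional appears. Section \ref{main} contains the law of large numbers and the main theorem. Section \ref{shadow} studies the cost of shadowing a typical trajectory and completes the proof.

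\section{The discretized approach}\label{disc}

Throughout, $(M,g)$ is a smooth compact connected Riemannian manifold without boundary, of dimension $d\ge1$, with volume $dy$. We consider independent stationary diffusions $(X_t)_{t\in\R}$ and $(Y_t)_{t\in\R}$ with generators
\[
L=\tfrac12\Delta+b,\qquad \tilde L=\tfrac12\Delta+\tb,
\]
where $b,\tb$ are smooth vector fields. Every nondegenerate diffusion with smooth coefficients on $M$ is of this form, $g$ being the inverse of its diffusion matrix. The laws are $\PP,\Pt$ and the transition densities are $p_t,\tilde p_t$. For $t\ge1$ these densities lie between $1/C$ and $C$, and so do the invariant densities.

Let $\mu=m\,dy$ be the law of $X_0$, and put
\[
I(\mu)=\int|\nabla\log m|^2d\mu,\qquad S(\mu)=\int\Scal\,d\mu .
\]
From $\int L(\log m)\,d\mu=0$ we get
\begin{equation}\label{fisher}
\frac12\int\dv b\,d\mu=-\frac14I(\mu).
\end{equation}
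By Girsanov's formula, the relative entropy per unit time is
\[
\s(\PP|\Pt)=\frac12\int|b-\tb|^2d\mu .
\]
The law $\Ph$ of $(X_{-t})$ is that of the diffusion with drift $\hat b=-b+\nabla\log m$, and the mean entropy production is $e_p=\s(\PP|\Ph)$; see \cite{JQQ}.

We first carry out for diffusions the computation that \cite[Section 2]{CGR} does for chains. It rests on the classical heat kernel expansion. For the Ornstein--Uhlenbeck process the corresponding explicit formula is \cite[Eq.~(27)]{AG}.

\begin{proposition}\label{skeleton}
As $\delta\to0$,
\[
-\E\log\tilde p_\delta(X_0,X_\delta)=\frac d2\log(2\pi e\delta)+\delta\Big(\s(\PP|\Pt)-\frac14I(\mu)-\frac14S(\mu)\Big)+o(\delta).
\]
\end{proposition}

\begin{proof}
Let $H_\delta(\tb)=\E\log(p_\delta/\tilde p_\delta)(X_0,X_\delta)$. Relative entropy decreases under projection, so $H_\delta(\tb)\le\delta\,\s(\PP|\Pt)$. Choose a smooth $F$ on $M\times M$ with $F(x,x)=0$ and $\nabla_yF(x,x)=(b-\tb)(x)$. The variational formula for relative entropy and Dynkin's formula give
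\[
H_\delta(\tb)\ge\int\Big(\E_xF(x,X_\delta)-\log\tilde\E_xe^{F(x,Y_\delta)}\Big)d\mu(x)=\delta\,\s(\PP|\Pt)+O(\delta^2).
\]
Hence, if $k_\delta$ is the heat kernel of $\frac12\Delta$,
\begin{equation}\label{red}
\E\log\frac{k_\delta}{\tilde p_\delta}(X_0,X_\delta)=H_\delta(\tb)-H_\delta(0)=\delta\Big(\s(\PP|\Pt)-\frac12\int|b|^2d\mu\Big)+O(\delta^2).
\end{equation}
Near the diagonal write $y=\exp_x\xi$. The Minakshisundaram--Pleijel expansion, which is uniform there \cite[Section 5.1]{Hsu}, reads
\[
\log k_\delta(x,y)=-\frac d2\log(2\pi\delta)-\frac{|\xi|^2}{2\delta}+\frac{\Ric(\xi,\xi)+\delta\Scal(x)}{12}+O(|\xi|^3+\delta|\xi|+\delta^2).
\]
The rest of $M\times M$ is negligible: it has probability $O(e^{-c/\delta})$, and $|\log k_\delta|\le C/\delta$. In normal coordinates,
\[
L|\xi|^2=d-\tfrac13\Ric(\xi,\xi)+2\langle b(x),\xi\rangle+2\langle\nabla_\xi b(x),\xi\rangle+O(|\xi|^3).
\]
Dynkin's formula therefore gives $\E_x\Ric(\xi,\xi)=\delta\Scal(x)+O(\delta^2)$ and
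\[
\E_x|\xi|^2=d\delta+\delta^2\big(|b|^2+\dv b-\tfrac16\Scal\big)(x)+O(\delta^3).
\]
It follows that
\[
-\E\log k_\delta(X_0,X_\delta)=\frac d2\log(2\pi e\delta)+\delta\int\big(\tfrac12|b|^2+\tfrac12\dv b-\tfrac14\Scal\big)d\mu+o(\delta).
\]
Add \eqref{red} and use \eqref{fisher}.
\end{proof}

For a Markov chain the divergent part of the entropy per unit time is proportional to the mean jump rate, and so depends on the process. Here it depends only on $d$ and $\delta$. We now show that a similar separation occurs when the path is observed at all times.

\section{Main results: return times and entropy}\label{main}

Let $\e>0$ and $0\le\delta\le1$. Put $\TT_\delta=\delta\Z$ if $\delta>0$ and $\TT_0=\R$. For positive $T\in\TT_\delta$, the tube around a path $x$ is
\[
\cT_T(x)=\{y:\ \dist(y_s,x_s)\le\e\ \text{ for all } s\in\TT_\delta\cap[0,T]\}.
\]
The waiting time, the return time and the reversed return time are
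\begin{align*}
W_T&=\inf\{t\in\TT_\delta,\ t\ge T:\ Y_{t+\cdot}\in\cT_T(X)\},\\
R_T&=\inf\{t\in\TT_\delta,\ t\ge T:\ X_{t+\cdot}\in\cT_T(X)\},\\
\hat R_T&=\inf\{t\in\TT_\delta,\ t\ge T:\ X_{t+\cdot}\in\cT_T(X_{T-\cdot})\}.
\end{align*}

\subsection{Law of large numbers}

\begin{theorem}\label{lln}
The limit $h_{\e,\delta}(\tb)=-\lim_{T\to\infty}\frac1T\log\Pt(\cT_T(X))$ exists almost surely in $[0,\infty]$ and is deterministic. Almost surely,
\[
\frac1T\log W_T\to h_{\e,\delta}(\tb),\qquad \frac1T\log R_T\to h_{\e,\delta}(b),\qquad \frac1T\log\hat R_T\to h_{\e,\delta}(\hat b).
\]
Moreover $h_\e:=h_{\e,0}$ is right-continuous in $\e$, and $h_{\e,\delta}\to h_\e$ as $\delta\to0$.
\end{theorem}

\begin{proof}
We follow the usual scheme for waiting times \cite{Ko,CDJR}. For $s<t$ in $\TT_\delta$, consider the probability that the $\tilde L$-diffusion started from $y$ at time $s$ is within $\e$ of $X$ at all times of $\TT_\delta\cap[s,t]$. Let $Z(s,t)=Z_\e(s,t)$ be its integral over $y$, and $Z^+(s,t)$ its supremum. Fix $\ell\in\TT_\delta\cap[1,2]$, with $\ell=1$ if $\delta=0$. By the bounds on the densities, $\Pt(\cT_T(X))$ is comparable to $Z(0,T)$, and
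\[
Z(s,t)\le CZ^+(s,t),\qquad Z^+(s,t)\le CZ(s+\ell,t).
\]
By the Markov property $Z^+$ is submultiplicative. Since $X$ is mixing, Kingman's theorem shows that $-\frac1T\log Z^+(0,T)$ converges almost surely, and that the limit is both the limit and the supremum of the expectations. The quantities $Z(0,T)$, $Z(\ell,T)$ and $Z(0,T-\ell)$ have the same exponent, and
\begin{equation}\label{sup}
h_{\e,\delta}=\sup_{T\in\TT_\delta,\,T>0}\frac{\E[-\log (CZ(0,T))]}{T+2}.
\end{equation}
Clearly $h_{r}\le h_\e$ for $r>\e$, and $h_{\e,\delta}\le h_\e$. Tubes are closed and paths are continuous, so on a fixed time interval $Z$ converges to its value at $(\e,0)$ as $r\downarrow\e$ or $\delta\to0$. Fatou's lemma in \eqref{sup} gives the last two assertions.

Condition on $(X_s)_{0\le s\le T}$. Each trial at one of the times $k(T+\ell)$, $k\ge1$, succeeds with probability at least $Z(0,T)/C$, given the earlier trials. Hence
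\[
\mathrm{Prob}\big(W_T>n(T+\ell)\big)\le\exp(-nZ(0,T)/C).
\]
If $\delta>0$, a union bound gives $\mathrm{Prob}(W_T\le a)\le C(a/\delta+1)Z(\ell,T)$. If $\delta=0$, fix $r>\e$ and let $t$ be the last point of $T+T^{-2}\Z$ not exceeding $W_T$. Either $Y_{t+\cdot}$ lies in the tube of radius $r$, or $Y$ moves by more than $r-\e$ during a subinterval of $[t,t+T+1]$ of length $T^{-2}$. Thus
\[
\mathrm{Prob}(W_T\le a)\le C(aT^2+1)\big(Z_r(1,T)+T^3e^{-cT^2}\big),
\]
with $c,C>0$ depending on $r-\e$. The Borel--Cantelli lemma and right-continuity give the limit of $\frac1T\log W_T$ along $T\in\ell\N$.

These bounds only use that the process being searched is, conditionally, a diffusion after time $T$. They therefore apply to $R_T$. They also apply to $\hat R_T$, with $Z(0,T-\ell)$ in place of $Z(\ell,T)$, because $\PP(\cT_T(x_{T-\cdot}))=\Ph(\cT_T(x))$. Finally $W_T$, $R_T$ and $T+\hat R_T$ are nondecreasing in $T$, which removes the restriction to $\ell\N$.
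\end{proof}

\subsection{Renormalized entropy and entropy production}

Let $B,B'$ be independent Brownian motions in $\R^d$, with $B_0=0$. By \cite[Theorem 6.1 and its proof]{DL}, the limit
\[
\kappa_d=\lim_{T\to\infty}\frac1T\,\E\Big[-\log\sup_x\mathrm{Prob}\Big(\max_{t\le T}|B'_t-B_t|\le1\,\Big|\,B,\ B'_0=x\Big)\Big]
\]
exists in $(0,\infty)$. Let $\omega_d$ be the volume of the unit ball of $\R^d$. Our main result is part (a) of the next theorem.

\begin{theorem}\label{expansion}
There is a real constant $c_d$, depending only on $d$, such that the following holds for all $(M,g)$, $b$, $\tb$ as in Section \ref{disc}.

{\rm(a)} Under continuous observation,
\[
\lim_{\e\to0}\Big(h_\e(\tb)-\frac{\kappa_d}{\e^2}\Big)=\s(\PP|\Pt)-\frac14I(\mu)-c_d\,S(\mu).
\]

{\rm(b)} Under discrete observation,
\[
\lim_{\delta\to0}\lim_{\e\to0}\Big(h_{\e,\delta}(\tb)-\frac1\delta\log\frac{(2\pi e\delta)^{d/2}}{\omega_d\,\e^d}\Big)=\s(\PP|\Pt)-\frac14I(\mu)-\frac14S(\mu).
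\]
\end{theorem}

Part (a) is proved in Section \ref{shadow}. By monotonicity it implies that all the $h_{\e,\delta}$ are finite.

\begin{proof}[Proof of Theorem \ref{expansion}(b)]
The quantity $Z(0,n\delta)$ is the integral of $\prod_{i<n}\tilde p_\delta(y_i,y_{i+1})$ over the product of the $\e$-balls centred at the $X_{i\delta}$. For fixed $\delta$ the function $\log\tilde p_\delta$ is Lipschitz, and each ball has volume $\omega_d\e^d(1+O(\e^2))$. The ergodic theorem gives
\[
\delta\,h_{\e,\delta}(\tb)=-\log(\omega_d\e^d)-\E\log\tilde p_\delta(X_0,X_\delta)+O_\delta(\e).
\]
Now apply Proposition \ref{skeleton}.
\end{proof}

Taking $\tb=b$ in (a) gives \eqref{i1}. Taking differences gives the following.

\begin{corollary}\label{cor}
For $\delta=0$, with the limits in $T$ taken almost surely,
\[
\lim_{\e\to0}\lim_{T\to\infty}\frac1T\log\frac{W_T}{R_T}=\s(\PP|\Pt),\qquad
\lim_{\e\to0}\lim_{T\to\infty}\frac1T\log\frac{\hat R_T}{R_T}=e_p .
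\]
For $\delta>0$ the same holds with $\lim_{\e\to0}$ replaced by $\lim_{\e\to0}\lim_{\delta\to0}$ or by $\lim_{\delta\to0}\lim_{\e\to0}$.
\end{corollary}

\begin{remark}
Write $m=e^{-f}$. Then $I(\mu)+S(\mu)=\int(|\nabla f|^2+\Scal)e^{-f}dy$ is Perelman's functional $\mathcal F(g,f)$ \cite{Pe}. So $-\frac14\mathcal F(g,f)$ is the finite part of the return-time exponent in (b). Every smooth positive density is invariant for some drift. The maximum of this finite part over $b$ is therefore $-\frac14\lambda(g)$, where $\lambda(g)$ is the lowest eigenvalue of $-4\Delta+\Scal$. On a flat torus both observation schemes give the same finite part, namely $\frac12\int\dv b\,d\mu$.
\end{remark}

\begin{remark}
The tubes are measured in the metric $g$ of the noise, which the quadratic variation of the path determines. No knowledge of the drift is needed. The constant $c_d$ is constructed from flat Brownian motion, but we do not know its value or its sign for $d\ge2$. It cancels in Corollary \ref{cor}.
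\end{remark}

\section{Shadowing a typical trajectory}\label{shadow}

In this section $\delta=0$, all radii are smaller than the injectivity radius, and $h_r=h_r(\tb)$.

\subsection{A variational formula}

We describe a process that follows $X$ by its density $\rho$ and its velocity field $v$, given the whole of $X$.

\begin{definition}
A \emph{shadow of radius $\e$} is a measurable random field $(\rho_t(y),v_t(y))$, jointly stationary with $X$, with the following properties.
\begin{enumerate}
\item $\rho_t$ is a probability density that vanishes where $\dist(y,X_t)>\e$.
\item Almost surely $\partial_t\rho+\dv(\rho v)=0$ and $\nabla\rho=2\rho w$ as distributions, for some field $w$.
\item $\E\int\rho_0(|v_0|^2+|w_0|^2)\,dy<\infty$.
\end{enumerate}
Its \emph{action} is $\cA=\E\int\rho_0\,\cL_0\,dy$, where $\cL=\frac12|v-\tb|^2+\frac12|w|^2+\frac12\dv\tb$.
\end{definition}

A shadow need not be adapted, and may depend on extra randomness. The Lagrangian $\cL$ and the identity \eqref{identity} below are familiar from stochastic mechanics and Schr\"odinger bridges; see \cite{CGP}.

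\begin{proposition}\label{var}
Every shadow of radius $\e$ satisfies $\cA\ge h_\e$. If $h_\e<\infty$, equality holds for a shadow that is a measurable function of $X$.
\end{proposition}

\begin{proof}
\emph{Step 1: an identity.} Let $\phi,\psi$ be positive classical solutions of
\begin{equation}\label{pde}
\partial_t\phi=\tilde L^*\phi-V\phi,\qquad-\partial_t\psi=\tilde L\psi-V\psi
\end{equation}
in a relatively open set $\mathcal O\subset[0,T]\times M$, with $\phi_0=1$ and $\psi_T=1$. Put $\Sigma=\frac12\log(\psi/\phi)$ and $\Phi=\frac12\log(\phi\psi)$, and let $v^\circ=\tb+\nabla\Sigma$, $w^\circ=\nabla\Phi$. Then
\[
\partial_t\Sigma=-\tfrac12\Delta\Phi-\tfrac12|\nabla\Phi|^2-\tfrac12|\nabla\Sigma|^2-\tb\cdot\nabla\Sigma+\tfrac12\dv\tb+V.
\]
Let $(\rho,v,w)$ satisfy property 2, have finite energy, and be carried by a compact subset of $\mathcal O$. Test the continuity equation against $\Sigma$, use $-\frac12\int\rho\Delta\Phi=\int\rho\,w\cdot\nabla\Phi$, and complete the squares. This gives
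\begin{multline}\label{identity}
\int_0^T\!\!\int\rho(\cL+V)=-\frac12\int\rho_0\log\psi_0-\frac12\int\rho_T\log\phi_T\\
+\frac12\int_0^T\!\!\int\rho\big(|v-v^\circ|^2+|w-w^\circ|^2\big).
\end{multline}
The boundary terms refer to the weakly continuous version of $t\mapsto\rho_t\,dy$ \cite[Lemma 8.1.2]{AGS}.

\emph{Step 2: the lower bound.} Let $r>\e$, $V=0$ and $\mathcal O=\{(t,y):\dist(y,X_t)<r\}$. Kill the $\tilde L$-diffusion when it leaves $\mathcal O$. Let $\psi_t(y)$ be its probability of surviving from $(t,y)$ to time $T$, and let $\phi_t$ be its density when started from $dy$. These functions solve \eqref{pde}. They are smooth in $\mathcal O$ by interior regularity and positive by the support theorem. Also $\psi_0\le CZ_r(1,T)$ and $\phi_T\le CZ_r(0,T-1)$. Taking expectations in \eqref{identity}, we find that every shadow of radius less than $r$ satisfies
\begin{equation}\label{defect}
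\cA\ge\alpha_r(T)+\frac1{2T}\,\E\int_0^T\!\!\int\rho\big(|v-v^\circ|^2+|w-w^\circ|^2\big),
\end{equation}
where $\alpha_r(T)=\frac1T\E[-\log(CZ_r(0,T-1))]\to h_r$. Let $T\to\infty$, then $r\downarrow\e$.

\emph{Step 3: a minimizer.} Choose a smooth $\chi\ge0$ on $M\times M$ whose zero set is $\{\dist\le\e\}$. Solve \eqref{pde} on all of $[0,T]\times M$ with the H\"older continuous potential $V=T\chi(X_t,y)$. The integral $Z_V=\int\phi_t\psi_t\,dy$ does not depend on $t$, and $Z_V\ge Z_\e(0,T)$ by the Feynman--Kac formula. The density $\rho=\phi\psi/Z_V$ satisfies property 2 with $v=v^\circ$ and $w=w^\circ$. By \eqref{identity} and Jensen's inequality,
\[
\int_0^T\!\!\int\rho(\cL+V)=-\log Z_V-\frac12\int(\rho_0\log\rho_0+\rho_T\log\rho_T)\le-\log Z_\e(0,T)+\log\vol M.
\]
Let $\theta$ be the shift on path space, put $J=\rho v$, and average:
\[
(\bar\rho,\bar J)(X)=\frac1T\int_0^T(\rho_s,J_s)(\theta_{-s}X)\,ds .
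\]
The action is bounded below, and it is a convex lower semicontinuous function of $(\rho,J,\nabla\rho)$. Therefore
\[
\cA(\bar\rho,\bar J)+T\,\E\int\bar\rho\,\chi(X_0,y)\,dy\le h_\e+o(1)\qquad(T\to\infty).
\]
For probability densities, the Gagliardo--Nirenberg inequality gives $\int\rho^{1+2/d}\le C(1+\int\rho|w|^2)$. By H\"older's inequality, $(\bar\rho,\bar J,\nabla\bar\rho)$ is thus bounded in $L^p(\PP\otimes dy)$ for some $p>1$. A weak limit point has mass one, vanishes where $\dist(y,X_0)>\e$, and has action at most $h_\e$.

It remains to check the continuity equation. Insert the stationary field $(\bar\rho,\bar J)(\theta_tX)$ in its weak form, with a fixed compactly supported test function. Only the boundary terms at $s=0$ and $s=T$ remain, and they are $O(1/T)$ uniformly in $X$. The equation is linear, so it holds for the weak limit. This limit defines the required shadow.
\end{proof}

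\subsection{Stability in the flat case}

Let $B$ be a two-sided Brownian motion in $\R^d$ with $B_0=0$, and let $D_r$ be the closed ball of radius $r$ centred at $0$. A \emph{flat shadow} of radius $r$ is a field $(\rho_t(z),v_t(z))$, jointly stationary with the increments of $B$, such that $\rho_t$ is a probability density carried by $D_r$, the field $(\rho_t,v_t)(y-B_t)$ has property 2, and the energy
\[
\cE=\frac12\,\E\int\rho_0(|v_0|^2+|w_0|^2)\,dz
\]
is finite. We represent it by $\Theta=\sqrt{\rho_0}\,(1,v_0,w_0)$.

Let $r\le2$. Apply Proposition \ref{var} to stationary Brownian motion on the torus $\R^d/(10\Z)^d$, with $\tb=0$ and a translation-invariant $\chi$. Seen from $X_0$, the minimizer constructed there depends only on the increments. By scaling, $h_r=\kappa_d/r^2$. So the least energy of a flat shadow of radius $r$ is $\kappa_d/r^2$, and it is attained by a function of $B$. Let $\Theta^*=\Theta^*(B)$ be such a minimizer for $r=1$.

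\begin{lemma}\label{stable}
Let $\Theta^n$ be flat shadows, possibly on different probability spaces, whose radii tend to $1$ and whose energies tend to $\kappa_d$. Then
\[
\E\int|\Theta^n-\Theta^*|^2dz\to0,\qquad \E\Big(\int|\rho_0^nv_0^n-\rho_0^*v_0^*|\,dz\Big)^2\to0.
\]
\end{lemma}

\begin{proof}
Fix $r\in(1,2)$ and $T$, and take $\phi,\psi$ from Step 2 above. Given $B$, each of $\phi_t(y)$ and $\psi_t(y)$ is the Wiener measure of the $y$-section of a convex set. By Pr\'ekopa's theorem \cite{Pk} both are log-concave in $y$. Hence $\pi_t=\phi_t\psi_t/\int\phi_t\psi_t$ is a log-concave density, positive on the open ball of radius $r$ around $B_t$ and zero outside.

Log-concave densities on a ball of radius at most $2$ satisfy a Poincar\'e inequality with a universal constant \cite{Bo}. Apply it to $\sqrt{\rho/\pi}$, where $\rho$ is a shadow of radius less than $r$. Since $w^\circ=\frac12\nabla\log\pi$, we get
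\[
\frac14\Big(\int|\rho-\pi|\Big)^2\le1-\Big(\int\sqrt{\rho\pi}\Big)^2\le C\int\rho\,|w-w^\circ|^2 .
\]
Use this and \eqref{defect} for both $\Theta^n$ and $\Theta^*$. Write $\xi=(v,w)$ and $\sigma_n=\min(\rho^n,\rho^*)$. By the triangle inequality and stationarity, we have at time $0$
\[
\limsup_n\ \E\Big[\Big(\int|\rho^n-\rho^*|\Big)^2+\int\sigma_n|\xi^n-\xi^*|^2\Big]\le C\big(\kappa_d-\alpha_r(T)\big).
\]
Letting $T\to\infty$ and then $r\downarrow1$ shows that the left side is zero.

In particular $\sqrt{\rho^n}-\sqrt{\rho^*}\to0$ in $L^2$. Splitting according to the size of $|\xi^*|$ gives $\E\int(\rho^*-\sigma_n)|\xi^*|^2\to0$. Since $(\sqrt a-\sqrt c)^2\le a-c$ for $a\ge c\ge0$, it follows that $\sqrt{\sigma_n}\xi^n-\sqrt{\rho^*}\xi^*\to0$ in $L^2$. Thus $\E\int\sigma_n|\xi^n|^2\to2\kappa_d$. The convergence of the energies now forces $\E\int(\rho^n-\sigma_n)|\xi^n|^2\to0$, which proves the first claim.

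For the second, note that, with norms in $z$,
\[
\|\rho^nv^n-\rho^*v^*\|_1\le\|\sqrt{\rho^n}v^n-\sqrt{\rho^*}v^*\|_2+\|\sqrt{\rho^n}-\sqrt{\rho^*}\|_2\,\|\sqrt{\rho^*}v^*\|_2 .
\]
The factor $\|\sqrt{\rho^n}-\sqrt{\rho^*}\|_2$ is bounded and tends to $0$ in probability.
\end{proof}

The lemma shows that the minimizer is unique. It therefore has the symmetries of Wiener measure. First, $\Theta^*$ is equivariant under the orthogonal group $O(d)$. Second, with $\check B_t=B_{-t}$,
\begin{equation}\label{rev}
\rho_0^*(\check B)=\rho_0^*(B),\qquad v_0^*(\check B)=-v_0^*(B).
\end{equation}

\subsection{Moving coordinates}

From now on lengths are measured in units of $\e$ and times in units of $\e^2$. The metric becomes $\e^{-2}g$, the drifts become $\e^2b$ and $\e^2\tb$, and the tube has radius $1$. The minimal action is $\e^2h_\e$.

We want to transport shadows between $M$ and $\R^d$. Normal coordinates at $X_t$ send the tube exactly to a flat tube, but they are too rough in time to preserve finite energy. We shall therefore interpolate their rough part.

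Let $U_t$ be the stationary horizontal lift of $X$ to the bundle of $g$-orthonormal frames, with $U_0$ uniform on the fibre over $X_0$ \cite[Chapter 2]{Hsu}. In the new units it solves
\[
dU_t=\e H_i(U_t)\circ d\hat B^i_t,\qquad \hat B_t=B_t+\e\int_0^tb_s\,ds .
\]
Here the $H_i$ are the standard horizontal fields, and $B$ is a two-sided Brownian motion whose increments after any time are independent of the past. For a smooth tensor field $F$ we write $F_t$ for its components at $X_t$ in the frame $U_t$, taken in the original metric. Then
\begin{equation}\label{slow}
dF_t=\e(\nabla F)_t\,dB_t+O(\e^2)\,dt .
\end{equation}
The curvature tensor $\Rm$ has the sign for which $K(\xi,z)=\langle\Rm(\xi,z)z,\xi\rangle$ is nonnegative on spheres.

Let $z_t(y)=\e^{-1}U_t^{-1}\exp_{X_t}^{-1}y$. For fixed $y$, the covariant derivative of $\xi(x)=\exp_x^{-1}y$ in a direction $e$ is $-e+\frac13\Rm(e,\xi)\xi+O(|\xi|^3)$. So, for small $\e$ and as long as $z_t=z_t(y)$ stays in $D_6$,
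\begin{equation}\label{flow}
dz_t=-d\hat B_t+\e^2Q^\e_i(U_t,z_t)\circ d\hat B^i_t,\qquad Q_i^\e(u,z)=\tfrac13\Rm_u(e_i,z)z+O(\e).
\end{equation}
The error is $O(\e)$ together with all its derivatives, on $D_7$. Multiply $Q^\e$ by a fixed smooth cutoff, equal to $1$ on $D_6$ and supported in $D_7$. The solution of \eqref{flow} started from $z$ at time $s$ can then be written
\[
z-(\hat B_t-\hat B_s)+\e^2N_{s,t}(z).
\]
The derivatives of this flow have moments of all orders on bounded time intervals, uniformly in $\e$ \cite[Chapter 4]{Ku}. Apply the Burkholder--Davis--Gundy inequality to $N$ and its $z$-derivatives, and then Sobolev's embedding. For $p\ge2$ and $\lambda\le1$ this gives
\begin{equation}\label{moments}
\E\sup_{s\le t\le s+\lambda}\|N_{s,t}\|^p_{C^2(D_4)}\le C_p\lambda^{p/2},\qquad \E\sup_{D_4}|N_{s,s+\lambda}-N^0_{s,s+\lambda}|^p\le C_p\e^p,
\end{equation}
where $N^0_{s,t}(z)=\int_s^tQ^0_i(U_s,z-B_r+B_s)\circ dB^i_r$.

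Fix $\tau\in(0,\frac1{16}]$ and put $\eta=\tau^{1/4}$. Below, constants do not depend on $\e$, and they depend on $\tau$ only where this is indicated. Cut time into cells along the grid $\tau(\Z+\vartheta)$, with $\vartheta$ uniform on $[0,1]$ and independent of everything else. Call an interval $[s,s']$ \emph{calm} if
\[
|\hat B_t-\hat B_s|+\|N_{s,t}\|_{C^2(D_4)}\le\eta\qquad\text{for all }t\in[s,s'].
\]
Divide each cell into the least possible number $n$ of equal calm pieces. By \eqref{moments} and a union bound,
\begin{equation}\label{pieces}
\mathrm{Prob}(n>k\mid\vartheta)\le C_p\,k^{1-p/2}\tau^{p/4}\qquad(k\ge1,\ p\ge2).
\end{equation}
On a calm piece $[s,s']$ the cutoff is inactive for starting points in $D_4$. For $t\in[s,s']$ and $z=z_s(y)\in D_4$, set
\[
\Psi_t(y)=z-(\hat B_t-\hat B_s)+\e^2\,\frac{t-s}{s'-s}\,N_{s,s'}(z).
\]

Let $[s_0,s_0+\tau]$ be the cell containing $0$. For a constant algebraic curvature tensor $\Rm$, define
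\[
A[\Rm](z)=\frac1{3\tau}\int_{s_0}^{s_0+\tau}\Rm(\circ dB_r,\,z-B_r)(z-B_r),
\]
by expanding $z-B_r=(z-B_{s_0})-(B_r-B_{s_0})$. This is a polynomial in $z$ and is linear in $\Rm$. It depends only on $(B,\vartheta)$, and it is $O(d)$-equivariant.

\begin{lemma}\label{chart}
For small $\e$ the following hold.
\begin{enumerate}
\item $\Psi_t\circ z_t^{-1}$ differs from the identity by $O(\eta\e^2)$ in $C^2(D_3)$, and by at most $2\eta\e^2$ pointwise.
\item The map $t\mapsto B_t+\Psi_t(y)$ is continuous and piecewise $C^1$, with derivative $-\e b_t+\e^2a_t(\Psi_t(y))$, where
\[
\Big\|\sup_{D_2}\big|a_0-A[\Rm_0]\big|\Big\|_{L^2}\le C\eta+C_\tau\e .
\]
\item Transport by $y\mapsto B_t+\Psi_t(y)$ turns a shadow of radius $1$ into a flat shadow of radius $1+2\eta\e^2$. Its inverse turns a flat shadow of radius $1-2\eta\e^2$ into a shadow of radius $1$. In both cases the given shadow is assumed jointly stationary with $U$, the increments of $B$ and the grid.
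\end{enumerate}
\end{lemma}

\begin{proof}
On a calm piece, $z_t\circ z_s^{-1}$ is a translation by at most $\frac12$, up to $\eta\e^2$ in $C^2(D_4)$. Also $(\Psi_t-z_t)\circ z_s^{-1}$ has $C^2$-norm at most $2\eta\e^2$. This gives 1.

At both ends of a piece $\Psi_t=z_t$, so $\Psi$ is continuous in time. Inside a piece the derivative is as stated, with $a_t(\Psi_t(y))=N_{s,s'}(z_s(y))/(s'-s)$. Suppose that the cell containing $0$ is not divided. The point with $\Psi_0(y)=z$ then has $z_{s_0}(y)=z-B_{s_0}+O(\e)$. The cutoff is inactive, so $N^0_{s_0,s_0+\tau}(z-B_{s_0})=\tau A[\Rm_{s_0}](z)$. By \eqref{moments} and \eqref{slow}, this event contributes at most $C_\tau\e$ to the norm in 2. On the event $\{n>1\}$ we use $|a_0|\le\eta n/\tau$, and that $\sup_{D_2}|A[\Rm_0]|$ has $L^4$-norm at most $C/\tau$. By \eqref{pieces} with large $p$, this event contributes at most $C\eta$.

For 3, the image of a solution of the continuity equation is again a solution, with velocity $D\Psi_t\,v-\e b_t+\e^2a_t$. By 1 and 2, finiteness of the energy is preserved in both directions and the radii are as claimed. The construction commutes with time shifts, so stationarity is preserved.
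\end{proof}

\subsection{Expansion of the action}

\begin{lemma}\label{action}
There is a number $c(\tau)$, depending only on $d$ and $\tau$, with the following property. For each small $\e$, let a shadow with action $\cA$ and a flat shadow with energy $\cE$ correspond as in Lemma \ref{chart}. Then
\begin{equation}\label{rough}
|\cA-\cE|\le C_\tau\e^2(1+\cE).
\end{equation}
If moreover $\cE\to\kappa_d$ as $\e\to0$, then
\[
\limsup_{\e\to0}\Big|\frac{\cA-\cE}{\e^2}-\s(\PP|\Pt)+\frac14I(\mu)+c(\tau)S(\mu)\Big|\le C\eta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Taylor expansion.} Let $(\rho,v,w)$ be the flat shadow and put $f=b-\tb$. We work at time $0$, in the coordinate $z=\Psi_0(y)\in D_2$. By Lemma \ref{chart} and the expansion of the metric in normal coordinates, the metric is
\[
G(\xi,\xi)=|\xi|^2-\tfrac13\e^2K_0(\xi,z)+O(\eta\e^2+\e^3)|\xi|^2,
\]
and the error bound also holds for its first derivatives. The density on $M$ is $\rho/\sqrt{\det G}$. Half the differential of its logarithm is
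\[
w+\tfrac16\e^2\Ric_0z+O(\eta\e^2+\e^3).
\]
The velocity on $M$ minus the drift of $Y$ has components
\[
v+\e f_0-\e^2\big(a_0+(\nabla\tb)_0z\big)+O(\e^3),
\]
and the divergence of that drift is $\e^2(\dv\tb)_0+O(\e^3)$. Put $j_t=\int\rho_tv_t\,dz$ and
\[
\cK(\Theta,\Rm)=\int\rho\Big(-v\cdot A[\Rm](z)+\tfrac16\big(K(w,z)-K(v,z)+\Ric(z,w)\big)\Big)dz .
\]
Substituting in the action, and using part 2 of Lemma \ref{chart}, we obtain
\begin{multline}\label{taylor}
\frac{\cA-\cE}{\e^2}=\s(\PP|\Pt)+\frac12\int\dv\tb\,d\mu+\frac1\e\,\E[f_0\cdot j_0]-\E\int\rho\,v\cdot(\nabla\tb)_0z\,dz\\
+\E\,\cK(\Theta,\Rm_0)+O\big((\eta+C_\tau\e)(1+\cE)\big).
\end{multline}

\emph{Step 2: the term of order $1/\e$.} Let $\bar z_t=\int z\rho_t\,dz$. By the continuity equation, $B_t+\bar z_t$ has distributional derivative $j_t$. Let $k$ be a smooth even function on $\R$, supported in $[-1,1]$, with integral $1$. Then
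\[
\int k(s)j_s\,ds=\int k\,dB-\int k'(s)\bar z_s\,ds .
\]
Take the scalar product with $f_0$ and the expectation. By stationarity, and because $k$ is even,
\[
\E[f_0\cdot j_0]=\E\Big[f_0\cdot\int k\,dB\Big]+\E\int(f_s-f_0)\cdot\big(k'(s)\bar z_0-k(s)j_0\big)ds .
\]
By independence of future increments, the first term equals $\E[(f_0-f_{-1})\cdot\int_{-1}^0k\,dB]$. By \eqref{slow} and It\^o's isometry, this is $\frac\e2\int\dv f\,d\mu+O(\e^2)$. Also $f_s-f_0=\e(\nabla f)_0B_s+O(\e^2)$ in $L^2$, uniformly for $|s|\le1$. Hence
\begin{equation}\label{linear}
\frac1\e\,\E[f_0\cdot j_0]=\frac12\int\dv f\,d\mu+\E\int\big((\nabla f)_0B_s\big)\cdot\big(k'(s)\bar z_0-k(s)j_0\big)ds+O\big(\e(1+\cE)\big).
\end{equation}
Together, \eqref{taylor} and \eqref{linear} prove \eqref{rough}.

\emph{Step 3: the limit.} Suppose that $\cE\to\kappa_d$. Three expectations in \eqref{taylor} and \eqref{linear} still involve the shadow. By Lemma \ref{stable}, replacing $\Theta$ by $\Theta^*(B)$ changes each of them by $o(1)$. Each then becomes a finite sum of terms $\E[F(U_0)\zeta]$, where $F$ is continuous and $\zeta$ is an integrable functional of $(B,\vartheta)$ that does not depend on $\e$. We claim that
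\[
\E[F(U_0)\zeta]\to\E[F(U_0)]\,\E[\zeta]\qquad(\e\to0).
\]
Indeed, $\zeta$ can be approximated in $L^1$ by a function of $\vartheta$ and of the increments of $B$ after some time $-\lambda$. Such a function is independent of $U_{-\lambda}$, and $F(U_0)-F(U_{-\lambda})\to0$ in probability.

By \eqref{rev}, the three tensors
\[
\int\rho_0^*\,v_0^*\otimes z\,dz,\qquad\Big(\int k'(s)B_s\,ds\Big)\otimes\bar z_0^*,\qquad\Big(\int k(s)B_s\,ds\Big)\otimes j_0^*
\]
change sign when $B$ is replaced by $\check B$. So they have mean zero. The term with $\nabla\tb$ in \eqref{taylor} and the term with $\nabla f$ in \eqref{linear} therefore tend to $0$.

Next, $\Rm\mapsto\E\,\cK(\Theta^*,\Rm)$ is a linear form on algebraic curvature tensors that depends only on $d$ and $\tau$. It is $O(d)$-invariant, because $\Theta^*$ and $A$ are equivariant. Invariant linear forms on tensors are combinations of complete contractions, so this one equals $-c(\tau)\Scal$ for some number $c(\tau)$. For $d=1$ we take $c(\tau)=0$. Thus $\E\,\cK(\Theta,\Rm_0)\to-c(\tau)S(\mu)$.

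Finally, the two divergence terms add up to $\frac12\int\dv b\,d\mu$, which is $-\frac14I(\mu)$ by \eqref{fisher}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{expansion}(a)]
Fix $\tau$ and put $\Gamma(\tau)=\s(\PP|\Pt)-\frac14I(\mu)-c(\tau)S(\mu)$.

Take an optimal flat shadow of radius $1-2\eta\e^2$ that is a function of $B$. Its energy is $\kappa_d(1-2\eta\e^2)^{-2}$. Transport it to $M$. By Proposition \ref{var} and Lemma \ref{action},
\[
h_\e\le\frac{\kappa_d}{\e^2}+\Gamma(\tau)+C\eta+o(1).
\]
In particular $h_\e$ is finite for small $\e$. Hence there is a shadow of radius $1$, a function of $X$, with action $\e^2h_\e$. Transport it to $\R^d$. The resulting flat shadow has energy $\cE\ge\kappa_d(1+2\eta\e^2)^{-2}$. By \eqref{rough} and the upper bound just proved, $\cE\to\kappa_d$. Lemma \ref{action} now gives the matching lower bound, so that
\begin{equation}\label{final}
\limsup_{\e\to0}\Big|h_\e-\frac{\kappa_d}{\e^2}-\Gamma(\tau)\Big|\le C\tau^{1/4}.
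\end{equation}
For $d\ge2$, apply \eqref{final} to Brownian motion on the unit sphere, for two values $\tau$ and $\tau'$. There $S(\mu)=d(d-1)\ne0$, and $h_\e$ does not depend on $\tau$. We get
\[
|c(\tau)-c(\tau')|\le C\big(\tau^{1/4}+\tau'^{\,1/4}\big).
\]
So $c_d=\lim_{\tau\to0}c(\tau)$ exists and depends only on $d$; for $d=1$ it is $0$. Letting $\tau\to0$ in \eqref{final}, for arbitrary $M$, $b$ and $\tb$, completes the proof.
\end{proof}

\end{document}
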